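# Sharp Rate Penalties for Universal Rate-Distortion-Classification Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen et al. [1] proved that one encoder can serve every distortion-classification constraint without a rate penalty when the source and the label are scalar and jointly Gaussian. We keep their linear Gaussian label model and allow any source on $\mathbb R^d$ with finite variance. For a label whose Fisher information matrix has condition number $\kappa$, the worst-case penalty is exactly $\frac14\log\frac{1+\sqrt\kappa}{2}$ per dimension. This holds over all rates when $\kappa\ge10^4$, and in the high-rate limit for every $\kappa$. We also compare the penalty with an explicit log-determinant of the Fisher matrices. At high rate, the largest possible excess per dimension is exactly $1/4$ bit for one label and $(\log_2e)/(2e)\approx0.265$ bit for arbitrarily many labels. For a scalar source with one label, the penalty is below $0.22$ bit at every rate. It is also at most the divergence of the source from Gaussianity, which recovers the theorem of [1].

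## I. Introduction

Rate-distortion theory determines how many bits are needed to reproduce a source with a prescribed fidelity [4]. Reconstructions are now often judged by other criteria as well. Blau and Michaeli [5] added a perception constraint, and Wang et al. [2] added a constraint on the conditional entropy of a label.

With several criteria, each operating point may call for its own encoder. Zhang et al. [3] introduced universal representations, in which only the decoder changes, and measured their cost by a rate penalty. Nguyen et al. [1], [6] brought this notion to the rate-distortion-classification (RDC) problem and showed that the penalty vanishes in the scalar Gaussian case. Their results for general sources concern distortion and do not bound the rate penalty. For Bernoulli sources, [7] gives computable bounds on it.

Related work treats Gaussian vectors. Liu et al. [8] characterize the rate under two quadratic constraints. Stiles and Wornell [9] optimize an average of label losses in the label model used here. Harbuzova et al. [10] bound the cost of sharing a codebook among quadratic metrics, with an encoder that knows the metric.

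This leaves the question of how large the penalty can be when the source is neither scalar nor Gaussian. We prove upper bounds for every source of finite variance and construct sources that match them. The upper bounds refine a given representation by Gaussian observations, a device of Zamir [11] and of Lastras and Berger [12], and use the I-MMSE formula [13]. The lower bounds use lattices with small theta series, obtained by averaging as in [14], [15].

## II. Rate-Distortion-Classification Representations

The source $X\in\mathbb R^d$ has a finite covariance matrix $\Sigma\ne0$ and labels $S_1,\dots,S_K$. A representation $Z$ takes values in a standard Borel space and is conditionally independent of the labels given $X$. Its rate is $I(X;Z)$. Logarithms are natural, and $\bar\alpha=1-\alpha$.

**Constraints.** For $C=(C_1,\dots,C_K)$, a reconstruction $\hat X$ meets $(D,C)$ if
$$\mathbb E\|X-\hat X\|^2\le D,\qquad h(S_k|\hat X)\le C_k\quad(1\le k\le K).$$

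**Definition 1** ([2]). The *information RDC function* $R(D,C)$ is the infimum of $I(X;\hat X)$ over reconstructions that meet $(D,C)$.

## III. Linear Gaussian Labels

Throughout, $S_k=H_kX+N_k$, where $N_k$ is a nondegenerate Gaussian vector independent of $X$. We assume that the Fisher matrices $J_k=H_k^{\mathsf T}\mathrm{Cov}(N_k)^{-1}H_k$ are positive definite. A jointly Gaussian scalar pair with correlation strictly between $0$ and $1$ in absolute value has this form.

Squared error is represented by $J_0=\mathbf I$. Define
$$\bar J_k=\frac{J_k}{(\det J_k)^{1/d}},\qquad \Psi=\max_\alpha\frac12\log\det\sum_{k=0}^K\alpha_k\bar J_k\ \ge0,$$
where $\alpha$ ranges over probability vectors. This is the value of a D-optimal design problem [16]. It does not depend on the source, and it is zero when $d=1$.

Let $E_Z=\mathbb E\,\mathrm{Cov}(X|Z)$. The losses of $Z$, and their best values at rate $R$, are
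$$\ell_0(Z)=\tfrac12\operatorname{tr}E_Z,\qquad \ell_k(Z)=I(X;S_k|Z)\quad(k\ge1),\qquad \ell_k^*(R)=\inf_{I(X;Z)\le R}\ell_k(Z).$$
Appendix A shows that
$$\varepsilon(R):=\max_{k\ge1}\ell_k^*(R)\le\tfrac12\max_{k\ge1}\operatorname{tr}(J_k\Sigma)\,e^{-2R/d}.\tag{1}$$

## IV. Universal Representations

### A. Definitions

**Definition 2** ([1], [3]). Let $\Theta$ be a nonempty set of pairs $(D,C)$ with $R_\Theta:=\sup_\Theta R(D,C)<\infty$. Let $R(\Theta)$ be the infimum of the rates of representations from which each pair in $\Theta$ can be met by some decoder. The *rate penalty* is $A(\Theta)=R(\Theta)-R_\Theta$.

Put $\Omega(R)=\{(D,C):R(D,C)\le R\}$ and
$$\varepsilon_\Theta=\lim_{R\downarrow R_\Theta}\varepsilon(R),\qquad A_\infty=\limsup_{R\to\infty}A(\Omega(R)).$$
We have $\varepsilon_\Theta\le\varepsilon(R_\Theta)$, and Appendix A shows that $\varepsilon_{\Omega(R)}\le\varepsilon(R)$. Thus the terms $\varepsilon_\Theta$ below decay exponentially with the rate and do not contribute to $A_\infty$.

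### B. Main Results

Theorem 3 of [1] states that $A(\Theta)=0$ for a jointly Gaussian scalar pair. It is the Gaussian case of part (c) below.

**Theorem 1.** For every source and every $\Theta$, the following hold.

(a) For any number of labels,
$$A(\Theta)\le\Psi+\frac d{2e}+\varepsilon_\Theta .$$

(b) For one label,
$$A(\Theta)\le\Psi+\frac d4\log2+\min\{\varepsilon_\Theta,\ 0.107\,d\}.$$

(c) For one label with $J_1$ a multiple of $\mathbf I$, and in particular when $d=1$,
$$A(\Theta)\le\min\{\mathsf D(X),\ \varepsilon_\Theta,\ 0.15\,d\},\qquad \mathsf D(X)=\frac d2\log\frac{2\pi e\operatorname{tr}\Sigma}{d}-h(X).$$

*Proof.* See Appendices B and C. ∎

The next bound depends only on the condition number. When that number is large, no correction term is needed.

**Theorem 2.** Let $K=1$, and let $J_1$ have condition number at most $\kappa$. For every source and every $\Theta$,
$$A(\Theta)\le\frac d4\log\frac{1+\sqrt\kappa}2+\varepsilon_\Theta .$$
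If $\kappa\ge10^4$, the inequality holds without $\varepsilon_\Theta$.

*Proof.* See Appendix D. ∎

**Theorem 3.** (a) For every $\kappa\ge1$ and every even $d\ge4$, some bounded source and some label of condition number $\kappa$ satisfy
$$A_\infty\ge\frac d4\log\frac{1+\sqrt\kappa}2-4=\Psi+\frac d4\log\frac{2\sqrt\kappa}{1+\sqrt\kappa}-4 .$$

(b) For every $c<1/(2e)$, there are a dimension $d$, a bounded source and finitely many labels with $A_\infty>\Psi+cd$.

*Proof.* See Appendix E. ∎

Together, the three theorems determine the worst cases.

**Corollary 1.** With suprema over dimensions, sources and labels,
$$\sup_{K=1}\frac{A_\infty-\Psi}d=\frac{\log2}4,\qquad \sup_{K\ge1}\frac{A_\infty-\Psi}d=\frac1{2e}.$$
For one label of condition number at most $\kappa$,
$$\sup\frac{A_\infty}d=\frac14\log\frac{1+\sqrt\kappa}2 .$$
If $\kappa\ge10^4$, this is also the supremum of $A(\Theta)/d$ with $\Theta$ unrestricted.

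## V. Conclusion

We determined the worst-case rate penalty of universal RDC representations with linear Gaussian labels at high rate, and over all rates for one label with large condition number. Two points are not settled. The threshold $10^4$ has not been optimized. For one label, the best constant in a bound $A(\Theta)\le\Psi+cd$ valid at every rate is located only between $0.25$ and $0.405$ bit.

## Appendix

### A. Preliminaries

**Gaussian observations.** For $G\succeq0$, let $Y_G=G^{1/2}X+N$ with fresh standard Gaussian noise. The label $S_k$ is statistically equivalent to $Y_{J_k}$. The I-MMSE formula [13], applied conditionally on $Z$, reads
$$I(X;Y_{sG}|Z)=\frac12\int_0^s\operatorname{tr}(GE_{Z,Y_{\sigma G}})\,d\sigma,\tag{2}$$
and the derivative at $s=0$ is $\frac12\operatorname{tr}(GE_Z)$. The integrand is nonincreasing. Together with the Gaussian maximum entropy bound, this gives
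$$\tfrac12\operatorname{tr}(GE_{Z,Y_G})\le I(X;Y_G|Z)\le\tfrac12\log\det(\mathbf I+GE_Z)\le\tfrac12\operatorname{tr}(GE_Z).\tag{3}$$

By linear estimation, observing a coordinate at signal-to-noise ratio $\gamma$ reduces its mean squared error from $v$ to at most $v/(1+\gamma v)$. Put $v=\operatorname{tr}(J_k\Sigma)/d$. Jensen's inequality shows that $Y_{\gamma J_k}$ has rate at most $\frac d2\log(1+\gamma v)$ and $\operatorname{tr}(J_kE)\le dv/(1+\gamma v)$. With (3), this proves (1).

**Lemma 1.** Let $R_{\rm u}(R)=\inf\{I(X;Z):\ell_k(Z)\le\ell_k^*(R),\ 0\le k\le K\}$. Then $R(\Theta)\le R_{\rm u}(R)$ for $R>R_\Theta$, and $A(\Omega(R))\ge R_{\rm u}(R)-R$.

*Proof.* Note that $h(S_k|Z)=h(N_k)+\ell_k(Z)$. No decoder improves on either component of $(2\ell_0(Z),(h(S_k|Z))_k)$.

This pair can be approached as follows. Round $\mathbb E[X|Z]$ down to $\eta\mathbb Z^d$, and add $\eta\chi(Z)$ to the first coordinate, where $\chi$ is a Borel injection into $(0,1)$. The result determines $Z$, and its distortion tends to $2\ell_0(Z)$ as $\eta\to0$. Hence an $\Omega(R)$-universal representation has all losses at most $\ell_k^*(R)$, which proves the second claim. It also follows that $\ell_k^*(R')\le\ell_k^*(R)$ for $R'>R_{\Omega(R)}$, so $\varepsilon_{\Omega(R)}\le\varepsilon(R)$.

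For $R>R_\Theta$, each pair in $\Theta$ has $D\ge2\ell_0^*(R)$ and $C_k\ge h(N_k)+\ell_k^*(R)$. Let $Z$ be feasible for $R_{\rm u}(R)$. If $\ell_0(Z)=0$, decode $X$ itself. Otherwise, appending $Y_{\gamma\mathbf I}$ lowers $\ell_0$ strictly at an arbitrarily small cost in rate. The decoder above then meets every pair. ∎

**Duality.** If some $\ell_k^*(R)=0$, then (3) provides representations with rate at most $R+o(1)$ and vanishing error. Lower semicontinuity of mutual information gives $I(X;X)\le R$, so $R_{\rm u}(R)\le R$.

Otherwise $Y_{\gamma\mathbf I}$ is strictly feasible for large $\gamma$. Time sharing makes the set of rate-loss vectors convex, so Lagrange duality gives
$$R_{\rm u}(R)-R=\sup_{t>0}\Gamma(t),$$
where
$$\Gamma(t)=\mathcal L(t)-R-\sum_kt_k\ell_k^*(R),\qquad \mathcal L(t)=\inf_Z\Big\{I(X;Z)+\sum_kt_k\ell_k(Z)\Big\}.$$
Strictly positive multipliers suffice because the losses are bounded. To bound $A(\Theta)$, it is therefore enough to bound $\Gamma(t)$ and let $R\downarrow R_\Theta$. We also write
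$$\Phi(G)=\inf_Z\{I(X;Z)+\tfrac12\operatorname{tr}(GE_Z)\}.$$

Infima of these forms are attained. To see this, identify $Z$ with the law of its posterior. The laws with barycenter $p_X$ form a weakly compact set. Each term is the integral of a nonnegative lower semicontinuous function of the posterior.

**Refinement.** Let $v_i=(E_Z)_{ii}$ and $0<w_i\le v_i$; coordinates with $v_i=0$ are left alone. Append $Y_G$ with $G=\operatorname{diag}(1/w_i-1/v_i)$. The $i$th error becomes at most $w_i$. By (3) and Hadamard's inequality, the added rate is at most $\frac12\sum_i\log(v_i/w_i)$.

The function $\varphi(v)=\min_{0<w\le v}\{\log(v/w)+w\}$ equals $v$ for $v\le1$ and $1+\log v$ for $v\ge1$. By concavity,
$$\varphi(v)\le zv+\log^+(1/z)\qquad(z>0).\tag{4}$$
Now let $G,W\succ0$, and let $z_i$ be the eigenvalues of $G^{-1}W$. Refining in coordinates where $G=\mathbf I$ and $W$ is diagonal gives
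$$\Phi(G)\le\Phi(W)+\frac12\sum_i\log^+\frac1{z_i}.\tag{5}$$

**Notation for one label.** When $K=1$, write $t=(p,q)$ and $S=S_1$, and rotate so that $J=J_1=\operatorname{diag}(j_i)$. Put $\bar j=(\det J)^{1/d}$ and $u_i=j_i/\bar j$. Then $\prod_iu_i=1$, and for $c_0,c_1>0$,
$$\sum_i\log(c_0+c_1u_i)\le2\Psi+d\log(c_0+c_1).\tag{6}$$
Each $\alpha\in(0,1)$ determines
$$\lambda=p/\alpha,\qquad\beta=q/\bar\alpha,\qquad x_i=\beta j_i/\lambda .$$
Since $\mathcal L(\lambda,0)\le R+\lambda\ell_0^*(R)$ and $\mathcal L(0,\beta)\le R+\beta\ell_1^*(R)$,
$$\Gamma(p,q)\le\Delta_\alpha:=\mathcal L(p,q)-\alpha\mathcal L(\lambda,0)-\bar\alpha\mathcal L(0,\beta).\tag{7}$$

### B. Proof of Theorem 1: Bounds Containing $\varepsilon_\Theta$

Appending $Y_{J_k}$ when $k\ge1$, and using (3), we obtain
$$\Phi(sJ_k)\le R+\varepsilon(R)+s\ell_k^*(R)\qquad(s>0,\ 0\le k\le K).$$
Let $G=\sum_kt_kJ_k$. By (3), $\mathcal L(t)\le\Phi(G)$. For a positive probability vector $\alpha$, put $W_k=t_kJ_k/\alpha_k$, and let $z_{ki}$ be the eigenvalues of $G^{-1}W_k$. Averaging (5) gives
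$$\Gamma(t)\le\varepsilon(R)+\frac12\sum_{k,i}\alpha_k\log^+\frac1{z_{ki}}.\tag{8}$$

**Part (a).** Choose $\alpha_k\propto t_k(\det J_k)^{1/d}$. All $W_k$ then have the same determinant, so $-\sum_i\log z_{ki}\le2\Psi$. Also $\sum_{k,i}\alpha_kz_{ki}=d$. Now apply $\log^+(1/z)\le-\log z+z/e$.

**Parts (b) and (c).** For one label, (8) becomes
$$\Gamma\le\varepsilon(R)+\frac12\sum_iT_0(x_i),\qquad T_0(x)=\alpha\log^+(\alpha+\bar\alpha x)+\bar\alpha\log^+\Big(\bar\alpha+\frac\alpha x\Big).\tag{9}$$
The choice of $\alpha$ in part (a) gives $x_i=u_i$. Since $T_0(1)=0$, the bound in (c) follows. For (b), we show that for every $\alpha$,
$$\sum_iT_0(u_i)\le2\Psi+\frac d2\log2.\tag{10}$$

If $\min(\alpha,\bar\alpha)\le1/4$, then
$$u^{\bar\alpha}e^{T_0(u)}\le\max(\alpha^{-\alpha},\bar\alpha^{-\bar\alpha})(\alpha+\bar\alpha u)\le\sqrt2\,(\alpha+\bar\alpha u),$$
and (6) applies.

Otherwise $\bar\alpha^{1+\bar\alpha}\le(3/4)^{7/4}<e^{-1/e}\le\alpha^\alpha$. For $u\le1$, the tangent at $u=0$ therefore gives
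$$u^{\bar\alpha}e^{T_0(u)}=(\alpha+\bar\alpha u)^{\bar\alpha}\le\alpha^{\bar\alpha}+\bar\alpha^\alpha u .$$
The symmetry $(\alpha,u)\mapsto(\bar\alpha,1/u)$ gives the same upper bound for $u\ge1$. Write $\alpha=(1+z)/2$. Using $\log(1\pm z)\le\pm z$,
$$\alpha^{\bar\alpha}+\bar\alpha^\alpha\le\sqrt2\,e^{-z^2/2}\cosh\Big(\frac{1+\log2}2z\Big)\le\sqrt2 .$$
Again (6) yields (10). ∎

### C. Proof of Theorem 1: Bounds Uniform in the Rate

We compare $\mathcal L(p,q)$ with each of the other two terms in (7). Strong labels are then treated separately. In Steps 1 and 2, we rescale $X$ so that $\lambda=1$.

**Step 1: Comparison with quadratic objectives.** Define $F_x(0)=0$ and
$$F_x(v)=\min_{0<w\le v}\Big\{\log\frac vw+\alpha w+\bar\alpha\beta\log\Big(1+\frac{xw}\beta\Big)\Big\},\qquad F_x^*(z)=\sup_{v\ge0}\{F_x(v)-zv\}.$$
Refinement, (3) and Hadamard's inequality give $\mathcal L(p,q)\le I(X;Z)+\frac12\sum_iF_{x_i}(v_i)$ for every $Z$. Hence
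$$\mathcal L(p,q)\le\Phi(\operatorname{diag}(z_i))+\frac12\sum_iF^*_{x_i}(z_i).\tag{11}$$
For $\theta>0$, let $s(\theta)=\beta(\theta-1-\log\theta)$. Then $\beta\log(1+y/\beta)\le\theta y+s(\theta)$, so (4) gives
$$F_x^*(z)\le\bar\alpha s(\theta)+\log^+\frac{\alpha+\bar\alpha\theta x}z.\tag{12}$$

For the rest of this appendix, choose $\alpha\in((1-q)^+,1)$ with $\lambda=(\beta-1)\bar j$. The intermediate value theorem provides such an $\alpha$. Put $\tau=1/(\beta-1)$ and
$$s_\tau=s(1-1/\beta)=\frac1\tau\int_0^\tau\log(1+y)\,dy\le\log(1+\tau/2).$$
Taking $z_i=1$ and $\theta=1-1/\beta$ yields
$$\mathcal L(p,q)\le\mathcal L(\lambda,0)+\frac d2\bar\alpha s_\tau+\frac12\sum_i\log^+(\alpha+\bar\alpha u_i).\tag{13}$$

**Step 2: Comparison with the label objective.** Now $u_i=(\beta-1)j_i$. For $P=\operatorname{diag}(P_i)\succeq0$, let $Z$ attain
$$\mathcal K(P)=\min_Z\{I(X;Z)+\tfrac12\operatorname{tr}(PE_Z)+\beta\ell_1(Z)\}.$$
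Put $v_i=(E_Z)_{ii}$ and $v_i'=(E_{Z,S})_{ii}$. Append an observation $Y$ of $X_i$ at signal-to-noise ratio $\gamma\downarrow0$. The rate grows by $\gamma v_i/2+o(\gamma)$. The error $v_i$ falls by at least $\gamma v_i^2+o(\gamma)$. The loss $\ell_1$ falls by
$$I(X;Y|Z)-I(X;Y|Z,S)=\gamma(v_i-v_i')/2+o(\gamma).$$
Optimality of $Z$ forces
$$v_i\ge P_iv_i^2+\beta(v_i-v_i').\tag{14}$$

We draw two conclusions. First, $(\beta-1)v_i\le\beta v_i'$, so (3) gives $\frac12\sum_iu_iv_i\le\beta\ell_1(Z)$. For $P_i=\alpha(1-u_i)^+$, it follows that $\alpha\ell_0(Z)\le\frac12\operatorname{tr}(PE_Z)+\alpha\beta\ell_1(Z)$. Hence $\mathcal L(p,q)\le\mathcal K(P)$ for this $P$.

Second, $v_i'\le v_i/(1+j_iv_i)$, so for every $P$, (14) gives
$$1\ge P_iv_i+\frac{\beta j_iv_i}{1+j_iv_i}.$$
This implies $1+j_iv_i\le\beta/(\beta-1)$, and then $v_i\le1/(P_i+u_i)$. The concave Lipschitz function $\sigma\mapsto\mathcal K(\sigma P)$ thus has derivative at most $\frac12\sum_iP_i/(\sigma P_i+u_i)$ almost everywhere. Integrating over $[0,1]$ with $P_i=\alpha(1-u_i)^+$ gives
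$$\mathcal L(p,q)\le\mathcal L(0,\beta)+\frac12\sum_i\log^+(\bar\alpha+\alpha/u_i).$$
Combining this with (7) and (13),
$$2\Gamma\le\sum_iT_0(u_i)+d\,\alpha\bar\alpha s_\tau.\tag{15}$$

**Step 3: Strong labels.** Suppose $q<1$. Since $I(X;Z)+\ell_1(Z)=I(X;S)+I(X;Z|S)$, we have $\mathcal L(0,1)=I(X;S)$ and
$$\Delta_{1-q}=\inf_Z\{(1-q)I(X;Z)+p\ell_0(Z)+qI(X;Z|S)\}-(1-q)\Phi\Big(\frac{p\,\mathbf I}{1-q}\Big).\tag{16}$$

Take $S=X+N'$ with $N'\sim\mathcal N(0,J^{-1})$, and let $\Phi_S$ denote $\Phi$ for the source $S$. Then $\Phi\le\Phi_S$. Indeed, an encoder can simulate $N'$, form a representation $V$ of $X+N'$, and send $(V,N')$. Its rate is at most $I(S;V)$, and subtracting $N'$ from the estimate preserves the error.

Fix $h_i\ge1-q$. Put $z_i=1/(q+h_i)\le1$ and $g_i=p/(1-qz_i)\le p/(1-q)$. Let $Z$ attain $\Phi(G)$ for $G=\operatorname{diag}(g_i)$. Apply (5) to the source $S$, and regard $Z$ as a representation of $S$:
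$$I(X;Z)+\frac12\sum_ig_iv_i\le\Phi_S(G)\le I(S;Z)+\frac12\sum_i\big[z_ig_i(v_i+1/j_i)-\log z_i\big].$$
This bounds $I(X;Z|S)=I(X;Z)-I(S;Z)$. Also $I(X;Z)\le\Phi(p\mathbf I/(1-q))-\frac12\sum_ig_iv_i$. Insert both bounds in (16). The coefficient of $v_i$ is $\frac12[p-g_i(1-qz_i)]=0$, so
$$2\Gamma\le q\sum_i\Big[\log(q+h_i)+\frac{y_i}{h_i}\Big],\qquad y_i=\frac p{j_i}=\frac\alpha{\tau u_i}.\tag{17}$$

**Part (b).** It suffices to show $2\Gamma\le2\Psi+0.56\,d$.

If $\tau\le3$, then $\alpha\bar\alpha s_\tau\le s_3/4<0.213$. If $\tau>3$ and $q\ge1$, then $\tau\le\bar\alpha/\alpha$ and $\alpha<1/4$, so
$$\alpha\bar\alpha s_\tau\le\alpha\log(1/\alpha)-3\alpha/4\le e^{-7/4}<0.213 .$$
In both cases (10) and (15) give the claim.

Now let $\tau>3$ and $q<1$. Put $\omega=1-3q/4$ and $c_0=\max(1,qe^\omega)$. For $y\ge0$,
$$\min_{h\ge1-q}\{\log(q+h)+y/h\}\le\log(c_0+e^\omega y/\omega).$$
For $y\ge(1-q)\omega$, take $h=y/\omega$. For smaller $y$, take $h=1-q$, check the two endpoints, and use concavity of the right side.

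Next, $\alpha/\tau=1/\tau-q/(1+\tau)$. For fixed $q$ this decreases in $\tau$, so it is at most $\omega/3$. Hence (6) and (17) give
$$2\Gamma\le2\Psi+dq\log(c_0+e^\omega/3).$$
If $c_0=1$, the last term is at most $dqe^\omega/3\le d/3$. Otherwise it equals $dq[\omega+\log(q+1/3)]$. The bracket increases in $q$, so the term is at most $d(\frac14+\log\frac43)<0.56\,d$.

**Part (c).** Here $u_i=1$. If $\tau>\bar\alpha/\alpha+10/3$, then $q<1$, and (17) with $h_i=1-q$ gives $2\Gamma\le dq/(\tau-\bar\alpha/\alpha)\le0.3\,d$. Otherwise, (15) and $\log y\le0.204+0.3y$ give
$$\frac{2\Gamma}d\le\alpha\bar\alpha\log\Big(\frac{13}6+\frac1{2\alpha}\Big)\le\bar\alpha(0.854\,\alpha+0.15)<0.3 .$$

Finally, suppose $\mathsf D(X)<\infty$. Put $v=\operatorname{tr}\Sigma/d$ and $w=ve^{-2(R+\mathsf D(X))/d}$. Every $Z$ of rate at most $R$ has $h(X|Z)\ge\frac d2\log(2\pi ew)$. The maximum entropy bound gives $\ell_0^*(R)\ge dw/2$. The conditional entropy power inequality [4],
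$$e^{2h(X+N'|Z)/d}\ge e^{2h(X|Z)/d}+e^{2h(N')/d},$$
gives $\ell_1^*(R)\ge\frac d2\log(1+\bar jw)$. The observation $Y_{\gamma\mathbf I}$ with $\gamma=1/w-1/v$ has rate at most $R+\mathsf D(X)$ and $\operatorname{tr}E\le dw$. By (3) and Jensen's inequality, it is feasible for $R_{\rm u}(R)$. ∎

### D. Proof of Theorem 2

Put $\rho=\frac12\log\frac{1+\sqrt\kappa}2$, so that $\kappa=(2e^{2\rho}-1)^2$. For $r\in[0,1]$, define
$$c=4\alpha\bar\alpha+\frac{\bar\alpha^2}2+\frac{\bar\alpha}{20}<1.2,\qquad a=\frac{\rho-cr}\alpha,\qquad b=\frac\rho{\bar\alpha}-r,$$
$$x_-=\frac\alpha{e^b-\bar\alpha},\qquad x_+=e^{4r}\,\frac{e^a-\alpha}{\bar\alpha}.$$

**Lemma 2.** We have $x_+/x_-\ge\kappa$ if $r=0$ or $\kappa\ge10^4$. In the latter case, also $x_-\le1$ and $x_+\ge20$.

*Proof.* Let $r=0$. Cauchy–Schwarz applied to the power series gives $(e^a-1)(e^b-1)\ge(e^{\sqrt{ab}}-1)^2$, and $\sqrt{ab}\ge2\rho$. A second application gives
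$$\frac{x_+}{x_-}=\Big(1+\frac{e^a-1}{\bar\alpha}\Big)\Big(1+\frac{e^b-1}\alpha\Big)\ge\big(1+2(e^{2\rho}-1)\big)^2=\kappa .$$

Now let $\kappa\ge10^4$. Then $\rho\ge1.96$ and $a,b>0$, so $x_-\le1$. Moreover,
$$x_+\ge e^{4r}\frac{e^{\alpha a}-1}{\alpha\bar\alpha}\ge4e^{4r}(e^{1.96-1.2r}-1)\ge20,$$
since the last function increases on $[0,1]$.

The function $\log(x_+/x_-)$ is concave in $r$, so only $r=1$ remains. There $b\ge0.96$ and
$$a=(\rho-0.55)/\alpha+3.5\,\alpha-2.95\ge1.49 .$$
The inequality $(1-\alpha e^{-a})(1-\bar\alpha e^{-b})\ge\alpha(1-e^{-a})+\bar\alpha(1-e^{-b})$ gives
$$\frac{x_+}{x_-}\ge4e^{4+a+b}\sqrt{(1-e^{-a})(1-e^{-b})}\ge0.69\cdot4e^{4+a+b}.$$
Put $y=\bar\alpha/\alpha$. The tangent to $y/(1+y)$ at $y=3/2$ shows that $c/\alpha=3.5\,\bar\alpha+0.55\,y\le1.26+1.11\,y$. Therefore
$$4+a+b-4\rho\ge(\rho-1.11)y+\frac\rho y-2\rho+1.74\ge2\sqrt{\rho(\rho-1.11)}-2\rho+1.74 .$$
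The right side increases in $\rho$ and exceeds $0.4$ at $\rho=1.96$. Since $0.69\,e^{0.4}>1$, we get $x_+/x_-\ge4e^{4\rho}\ge\kappa$. ∎

**The bound with $\varepsilon_\Theta$.** Take $r=0$, so that $T_0\le\rho$ on $[x_-,x_+]$. The ratio
$$\frac{\min_ix_i}{x_-}=\frac{q\min_ij_i}{p\,\bar\alpha}\,(e^b-\bar\alpha)\tag{18}$$
is continuous in $\alpha$ and tends to infinity as $\alpha\to1$. If it equals $1$ somewhere, Lemma 2 places every $x_i$ in $[x_-,x_+]$. Otherwise it always exceeds $1$. The same conclusion then holds for small $\alpha$, because $x_i\to0$ and $x_+\ge1$. In either case (9) gives $\Gamma\le\varepsilon(R)+d\rho/2$.

**Removing $\varepsilon_\Theta$.** Let $\kappa\ge10^4$, and consider only those $\alpha$ for which $\beta\ge1$. Let $\xi$ be uniform on $[1-1/\beta,1]$, and take $r=-\mathbb E\log\xi\in(0,1]$.

The label objective dominates an average of quadratic objectives:
$$\mathcal L(0,\beta)\ge\mathbb E\,\Phi(\xi\beta J).\tag{19}$$
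To prove this, fix $Z$ and put $f(\sigma)=I(X;Y_{\sigma J}|Z)$. By (2), for almost every $\sigma\in[0,1]$, the representation $(Z,Y_{\sigma J})$ shows that
$$\Phi((\beta-1+\sigma)J)\le I(X;Z)+f(\sigma)+(\beta-1+\sigma)f'(\sigma).$$
The right side integrates to $I(X;Z)+\beta f(1)=I(X;Z)+\beta\ell_1(Z)$, which proves (19).

From (7), (11) and (19),
$$2\Delta_\alpha\le\sum_iT(x_i),\qquad T(x)=\alpha F_x^*(1)+\bar\alpha\,\mathbb EF_x^*(\xi x).\tag{20}$$

We claim that $T\le\rho$ on $[x_-,x_+]$. The objective defining $F_x(v)$ is jointly convex in $(\log x,\log v,\log w)$, and its constraint is linear in these variables. Hence $F_x(v)$ and $F_x(v/x)$ are convex in $\log x$. Taking suprema over $v$ shows that $T$ is convex in $\log x$. It remains to check the endpoints.

*Left endpoint.* Since $x_-\le1$, (12) with $\theta=1$ gives
$$T(x_-)\le\bar\alpha\,[r+\log(\bar\alpha+\alpha/x_-)]=\rho .$$

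*Right endpoint.* We use three estimates.

1. Concavity of the logarithm gives $e^{-2r}\ge1-1/\beta$. Since $1-e^{-4r}\ge4re^{-2r}$, we get $s(e^{-4r})\le4r\beta(1-e^{-2r})\le4r$.
2. From $\log\frac\beta{\beta-1}\ge\frac2{2\beta-1}$ we get $r=1-(\beta-1)\log\frac\beta{\beta-1}\le\frac1{2\beta-1}$. Hence $\mathbb Es(\xi)=\beta r-\frac12\le r/2$.
3. The function $\gamma\mapsto\mathbb E\log^+(\gamma/\xi)$ has nondecreasing derivative $\Pr(\xi<\gamma)/\gamma$ on $(0,1]$. It is therefore at most $\gamma r$ there.

Apply (12) to the two terms of $T$, with $\theta=e^{-4r}$ and $\theta=\xi$ respectively. Since $\log^+(\bar\alpha+\alpha y)\le\log^+y$ and $x_+\ge20$,
$$T(x_+)\le4\alpha\bar\alpha r+\alpha a+\bar\alpha\Big(\frac{\bar\alpha r}2+\frac r{x_+}\Big)\le cr+\alpha a=\rho .$$

It remains to choose $\alpha$. The ratio (18) is still continuous and tends to infinity as $\alpha\to1$. If it equals $1$ for an admissible $\alpha$, or if $q\ge1$, the earlier argument places all $x_i$ in $[x_-,x_+]$. Then (20) gives $2\Gamma\le d\rho$.

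In the remaining case, $q<1$ and the ratio exceeds $1$ at $\alpha=1-q$. Replace $J$ by $\theta J$, with $\theta<1$ chosen to make the ratio equal to $1$. This degrades $S$, so it cannot decrease $I(X;Z|S)=I(X;Z)-I(S;Z)$. By (16), it cannot decrease $\Delta_{1-q}$. Applying (20) to the degraded label gives $2\Gamma\le d\rho$ once more. ∎

### E. Proof of Theorem 3

**Reduction to quadratic losses.** Let $Z$ be feasible for $R_{\rm u}(R)$, and put $Z'=(Z,Y_{J_1},\dots,Y_{J_K})$. The appended observations are conditionally independent given $X$. By (3),
$$I(X;Z')\le I(X;Z)+K\varepsilon(R),\qquad\operatorname{tr}(J_kE_{Z'})\le2\ell_k^*(R)\le\operatorname{tr}(J_kE_{\tilde Z})\tag{21}$$
for $0\le k\le K$ and every $\tilde Z$ of rate at most $R$.

**Weights.** Fix integers $n\ge2$ and $b>a\ge1$, and a number $\delta\in(0,1]$. Put
$$d=bn,\qquad\theta=a/b,\qquad\mu=\theta+(1-\theta)\delta,\qquad L=\mu/\delta .$$
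Divide $\mathbb R^d$ into $b$ blocks of size $n$. Let $V_k$ be diagonal, with entry $1$ on the $a$ cyclically consecutive blocks starting at $k$, and $\delta$ elsewhere. Then $\frac1b\sum_kV_k=\mu\mathbf I$.

**The source.** Siegel's theorem [14] says that for $n\ge2$ and integrable $f\ge0$, the average of $\sum_{x\in\Lambda\setminus\{0\}}f(x)$ over lattices of covolume $v$ is $v^{-1}\int f$. Hence some lattice $\Lambda=B\mathbb Z^n$ of covolume $(2\pi)^{n/2}$ satisfies
$$\sum_{x\in\Lambda}e^{-\|x-z\|^2/2}\le2\tag{22}$$
at $z=0$. By Poisson summation the sum is largest at $z=0$, so (22) holds for all $z$.

Let $U$ be uniform on $B\{0,\dots,M-1\}^n$, with entropy $H=n\log M$. As $M\to\infty$, the vector $B^{-1}(U+\sqrt LN)/M$ converges to the uniform law on the unit cube, weakly and in second moment. Lower semicontinuity of its divergence from a Gaussian shows that its differential entropy is at most $o(1)$. We may therefore fix $M\ge2$ with
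$$I(U;U+\sqrt LN)\le H-\frac n2\log(eL)+1.\tag{23}$$

Let $U_1,U_2,\dots$ be independent, each consisting of $b$ independent copies of $U$. Put $Q_m=\prod_{i\le m}(M+i)$ and
$$X=\sum_{i\ge1}\frac{U_i}{Q_i},\qquad X_m=Q_m\sum_{i\le m}\frac{U_i}{Q_i}\in\Lambda^b .$$
In the basis $B$, these are mixed-radix expansions that never use the largest digit. Thus $X$ is bounded, $X$ determines $X_m$, and $X_m$ has entropy $mbH$. Also $\|Q_mX-X_m\|\to0$ uniformly.

**Separate encoders.** Let $Z_k$ contain $U_1,\dots,U_{m-1}$ and the $a$ blocks of $U_m$ selected by $V_k$. Let it also contain the other blocks of $U_m$, observed in Gaussian noise of variance $L$. By (23), its rate is at most
$$R_m=mbH-\frac{(1-\theta)d}2\log(eL)+b,$$
and as $m\to\infty$,
$$Q_m^2\operatorname{tr}(V_kE_{Z_k})\le(1-\theta)\mu d+o(1).$$

**A common encoder.** Suppose $\operatorname{tr}(V_kE_{Z'})\le\operatorname{tr}(V_kE_{Z_k})$ for all $k$. Averaging over $k$ gives $Q_m^2\operatorname{tr}E_{Z'}\le(1-\theta)d+o(1)$.

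Bound the conditional entropy of $X_m$ given $Z'$ by its cross-entropy with the law on $\Lambda^b$ proportional to $\exp(-\|x-Q_m\mathbb E[X|Z']\|^2/2)$. By (22), this cross-entropy is at most $(1-\theta)d/2+b\log2+o(1)$. Consequently,
$$I(X;Z')\ge R_m+\frac{(1-\theta)d}2\log L-2b-o(1).$$
Since $R_m\to\infty$, Lemma 1, (1) and (21) give
$$A_\infty\ge\frac{(1-\theta)d}2\log\frac\mu\delta-2b\tag{24}$$
whenever the quadratic forms $J_0,\dots,J_K$ include all the $V_k$, possibly after a linear change of coordinates.

**Part (a).** Take $b=2$, $a=1$ and $\delta=\kappa^{-1/2}$. Use the source $V_1^{1/2}X$ and a label with $J_1=V_1^{-1}V_2$. In the coordinates of $X$, the forms $J_0,J_1$ become $V_1,V_2$. The eigenvalues of $J_1$ are $\kappa^{\pm1/2}$ with equal multiplicities, so
$$\Psi=\frac d2\log\frac{\kappa^{1/4}+\kappa^{-1/4}}2 .$$
Since $\mu/\delta=(1+\sqrt\kappa)/2$, (24) is the claim.

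**Part (b).** Use the source $X$ and $J_k=V_k$ for $1\le k\le b$. Every $\bar J_k$, including $\bar J_0$, has trace at most $d\mu/\delta^{1-\theta}$. The arithmetic-geometric mean inequality gives $\Psi\le\frac d2\log(\mu/\delta^{1-\theta})$. By (24),
$$\frac{A_\infty-\Psi}d\ge\frac\theta2\log\frac1\mu-\frac2n .$$
As $n\to\infty$, $\delta\to0$ and $\theta\to1/e$, the right side tends to $1/(2e)$. ∎
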